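# Rate limits for sorted linear estimators of a monotone function in partially linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The monotone component of a partially linear model can be estimated by computing a linear pilot estimate and sorting its values. We determine how accurate this method can be made, over all pilots whose weights do not depend on the responses. The function has slope between two positive constants and second derivative bounded in $L_1$, the design density is bounded above and below, and the errors are normal in the lower bounds. For this class the best mean integrated squared error is of order $n^{-3/4}$ among linear estimators and $n^{-4/5}$ among all estimators. We construct a linear pilot whose sorted version attains $n^{-10/13}$. We also prove that every sorted linear estimator has maximal risk at least of order $n^{-10/13}(\log n)^{-2}$. Sorting can therefore beat every linear estimator by a power of $n$, but it always misses the minimax rate by a power of $n$. Pilots with bounded sums of absolute weights cannot improve on $n^{-3/4}$.

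**AMS 2000 subject classifications:** Primary 62G08; secondary 62C20.

**Keywords and phrases:** Linear smoother, Minimax lower bound, Monotone rearrangement, Partially linear models, Spatial adaptation.

## 1. INTRODUCTION

A monotone relation in biology or economics often changes its slope over a short stretch whose location is not known in advance. Zhang and Wang [16] found an increasing relation between two gene expression levels that flattens beyond a certain level. They also found an earnings profile that rises quickly early in a career and slowly afterwards. Both analyses use the partially linear model

$$Y=\boldsymbol X^T\boldsymbol\beta+g(T)+\epsilon, \tag{1}$$

in which $\boldsymbol X$ has fixed dimension, $T\in[0,1]$, and $g$ is increasing and twice continuously differentiable.

Their estimator follows Dette, Neumeyer and Pilz [6]. From a kernel pilot $\hat g$ it computes

$$\hat g_I^{-1}(y)=\frac1{Nh_d}\sum_{k=1}^N\int_{-\infty}^yK_d\Big(\frac{\hat g(k/N)-u}{h_d}\Big)du, \tag{2}$$

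where $K_d$ is a probability density on $[-1,1]$, and then inverts this function. This is a smoothed way of sorting the fitted values, and it needs no constrained optimization. In [16], $\hat g_I(t)$ is shown to be asymptotically normal. For $h_d$ of smaller order than the pilot bandwidth, the limit has the bias and variance of the pilot itself. Their simulations nevertheless show a smaller average squared error after sorting. This raises the question of how much sorting can gain when the pilot is chosen as well as possible.

Much is known about sorting a given pilot. It cannot increase the $L_q$ error, and the reduction is strict under explicit conditions [3]. Its derivative as an operator is found in [4]. Limit laws are available for strictly monotone targets [1, 6] and for flat ones [5]. These works do not show that a sorted linear estimator can converge faster than the best linear one, and they do not bound the risk over all linear pilots.

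We study both questions on the class

$$\mathcal G=\Big\{g\in C^2[0,1]:\ |g(0)|\le L,\ \ a\le g'\le b,\ \ \int_0^1|g''|\le L\Big\},$$

where $0<a<b$ and $L>0$. It keeps the smoothness and strict monotonicity of [16] and allows the curvature to be concentrated anywhere. On classes of this type linear estimators are suboptimal [7, 12], and the optimal rate is reached by thresholding [7] or by penalizing total variation [11]. The analysis of median filters in [2] asks a similar question about a different nonlinear device.

Under the assumptions of Appendix A.1, including normal errors, the best maximal mean integrated squared errors over $\mathcal G$ are as follows.

| Estimators | Order of the risk |
|---|---|
| Linear | $n^{-3/4}$ |
| Sorted linear, bounded sums of absolute weights | at least $n^{-3/4}$ |
| **Sorted linear** | **between $n^{-10/13}(\log n)^{-2}$ and $n^{-10/13}$** |
| All | $n^{-4/5}$ |

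The first and last rates are classical. The other two rows are, to our knowledge, new.

Section 2 defines the estimators, and Section 3 states their properties. Section 4 applies the results to the procedure of [16] and to concave functions. Section 5 discusses what remains open. Assumptions and proofs are collected in Appendix A.

## 2. ESTIMATION PROCEDURE

### 2.1 Sorted linear estimators

For a measurable function $f$ on $[0,1]$, let

$$F_f(y)=\int_0^1 1\{f(u)\le y\}\,du,\qquad f^\uparrow(t)=\inf\{y:F_f(y)\ge t\}.$$

Given a sample $(\boldsymbol X_i,T_i,Y_i)$, $i=1,\dots,n$, a *linear pilot* is a function

$$\hat g(u)=w_0(u)+\sum_{i=1}^nw_i(u)Y_i. \tag{3}$$

The weights are arbitrary measurable functions of $u$ and of the design $(\boldsymbol X_i,T_i)_{i\le n}$. We call $\hat g^\uparrow$ a *sorted linear estimator*.

Formula (2), applied to any linear pilot, gives an estimator of this kind. Indeed, let $\mathsf q$ be the quantile function of $K_d$. Then (2) equals $F_f$ for the linear pilot

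$$f(u)=\hat g(k/N)-h_d\,\mathsf q(Nu-k+1),\qquad (k-1)/N<u\le k/N. \tag{4}$$

### 2.2 Estimation method

We estimate $\boldsymbol\beta$ by differencing, as in [15]. Omit the last observation if $n$ is odd, order the others by $T$, and split them into disjoint consecutive pairs. With $\Delta\boldsymbol X_k$ and $\Delta Y_k$ the differences within pairs, put

$$\hat{\boldsymbol\beta}=\Big(\sum_k\Delta\boldsymbol X_k\Delta\boldsymbol X_k^T\Big)^{-1}\sum_k\Delta\boldsymbol X_k\Delta Y_k .$$

For $h$ a negative power of two and $z\in\mathbb R^n$, let $\mathcal S_hz$ be the following continuous, piecewise linear function. Its knots are the multiples of $h$. Its value at $kh$ is that of the least squares line fitted to the points $(T_i,z_i)$ with $T_i\in[kh,(k+1)h)$. At the knot 1 we use the last cell.

Take bandwidths $h_j=2^{-j}h_0$, $0\le j\le J$, positive shares $\pi_0,\dots,\pi_J$ with sum one, and a cutoff function $\chi$. Let $\hat g_j$ be $\mathcal S_{h_j}$ applied to the residuals $Y_i-\boldsymbol X_i^T\hat{\boldsymbol\beta}$, and define

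$$f_0=\hat g_J,\qquad f_j=\hat g_J-\pi_j^{-1}\chi\,(\hat g_j-\hat g_{j-1}),\quad 1\le j\le J. \tag{5}$$

Our pilot $\hat g$ is the *concatenation* of $f_0,\dots,f_J$. That is, we divide $[0,1]$ into intervals of lengths $\pi_j$ and compress the graph of $f_j$ horizontally onto the $j$th interval. Thus

$$F_{\hat g}=\sum_{j=0}^J\pi_jF_{f_j}.$$

We set $\hat g=0$ outside an event $\mathcal E$, defined in Appendix A.2. This event depends only on the design and has probability $1-O(n^{-1})$. The pilot has the form (3).

### 2.3 Bandwidth selection

Let $h_0$ be the largest power of two not exceeding $n^{-3/13}$, and put

$$J=\Big\lceil\frac{\log_2n}{39}\Big\rceil,\qquad \pi_j=8^{j-2}n^{-2/13}\ \ (1\le j\le J),\qquad \kappa=\tfrac14n^{-1/26}.$$

Then $\pi_0=1-\sum_{j\ge1}\pi_j\ge6/7$. Let $\chi$ vanish outside $[\kappa,1-\kappa]$, equal one on $[2\kappa,1-2\kappa]$, and be linear in between.

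The following heuristic explains these choices. Sorting responds almost linearly to a perturbation with small slope. If the detail $\hat g_j-\hat g_{j-1}$ is only noise, the amplification $\pi_j^{-1}$ and the share $\pi_j$ cancel, and this noise is subtracted from $\hat g_J$. If the detail is large, its amplified values scatter over a wide range. The subtraction then largely fails, and the detail is retained. Sorting thus acts as a thresholding rule.

At bandwidth $h$, the noise stays in the linear range if $\pi\gtrsim(nh^3)^{-1/2}$. The imperfect retention of signal costs $\pi^{1/2}h^3$. Balancing this against the variance $(nh)^{-1}$ gives $h\asymp n^{-3/13}$.

## 3. PROPERTIES

The maximal risk of an estimator $\tilde g$ is

$$\mathcal R_n(\tilde g)=\sup_{\boldsymbol\beta}\,\sup_{g\in\mathcal G}\,E\int_0^1\{\tilde g(t)-g(t)\}^2dt .$$

Positive constants $c$ and $C$ depend only on $a,b,L$ and the laws of $(\boldsymbol X,T)$ and $\epsilon$. All risk bounds hold for $n\ge n_0$, where $n_0$ depends only on the same quantities. We first record two known facts.

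**Lemma 1** ([10]; see also [3]). *For $1\le q<\infty$ and $f_1,f_2\in L_q[0,1]$, we have $\|f_1^\uparrow-f_2^\uparrow\|_q\le\|f_1-f_2\|_q$.*

**Lemma 2** (cf. [7, 11, 12]). *Under Assumptions 1–3, the infimum of $\mathcal R_n$ over unsorted linear estimators is of order $n^{-3/4}$. The infimum over all estimators, or over all nondecreasing estimators, is of order $n^{-4/5}$.*

Since the cited settings differ from (1), Appendix A.5 verifies Lemma 2. Our first theorem shows that one sort takes a linear pilot past the linear rate.

**Theorem 3.1.** *Under Assumptions 1 and 2, the pilot of Section 2 satisfies*

$$\mathcal R_n(\hat g^\uparrow)\le Cn^{-10/13}.$$

*The same bound holds for the estimator $\hat g_I$ obtained from this pilot by (2), provided that $N\ge n$ and $h_d\le n^{-5/13}$.*

The main result is that no linear pilot gives a better exponent.

**Theorem 3.2.** *Under Assumptions 1–3, every linear pilot satisfies*

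$$\mathcal R_n(\hat g^\uparrow)\ge c\,n^{-10/13}(\log n)^{-2}.$$

The weights in Theorem 3.2 need not be local, bounded, or continuous in $u$. They may depend on $a,b,L,\sigma$ and the design distribution. The bound holds even when $\boldsymbol\beta$ is known.

The last theorem shows that large weights, such as those in (5), are necessary for any gain in rate.

**Theorem 3.3.** *Let Assumptions 1–3 hold and fix $\Lambda\ge1$. There is $c_\Lambda>0$ with the following property. If a linear pilot satisfies $\sup_u\sum_{i=1}^n|w_i(u)|\le\Lambda$ on a set of designs of probability at least $1/2$, then*

$$\mathcal R_n(\hat g^\uparrow)\ge c_\Lambda n^{-3/4}.$$

## 4. APPLICATIONS

### 4.1 The Nadaraya–Watson pilot

The pilot of [16], taken from [13], is

$$\hat g(t)=\sum_i\omega_{ni}(t)(Y_i-\boldsymbol X_i^T\hat{\boldsymbol\beta}_{LS}),\qquad \hat{\boldsymbol\beta}_{LS}=(\tilde{\boldsymbol X}^T\tilde{\boldsymbol X})^{-1}\tilde{\boldsymbol X}^T\tilde Y .$$

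The $\omega_{ni}(t)$ are nonnegative with sum one, and a tilde denotes subtraction of the kernel fit. Suppose that $\|\boldsymbol X\|\le M_0$. Suppose also that $\lambda_{\min}(\tilde{\boldsymbol X}^T\tilde{\boldsymbol X})\ge\mu n$ with probability at least $1/2$, for a fixed $\mu>0$.

On that event, $\max_i|Y_i|\le1$ implies $\|\hat{\boldsymbol\beta}_{LS}\|\le4M_0/\mu$. Hence the absolute weights of $\hat g(t)$ sum to at most $1+4M_0^2/\mu$. By (4) and Theorem 3.3, under Assumptions 1–3 the estimator of [16] has maximal risk at least of order $n^{-3/4}$. This holds for every choice of $N$, probability kernels and bandwidths that meets the eigenvalue condition and does not depend on the responses.

Replacing the pilot improves the rate to $n^{-10/13}$. No further change of linear pilot, $K_d$, $h_d$ or $N$ made without the responses improves this exponent.

### 4.2 Concave profiles

A concave $g\in C^2[0,1]$ with $a\le g'\le b$ satisfies $\int|g''|\le b-a$. Theorem 3.1 therefore applies uniformly to such profiles with bounded $g(0)$, however sharply they bend. The lower bounds use functions that are not concave, and we do not claim them for this subclass.

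## 5. DISCUSSION

The limit theory of [6, 16] describes a regime in which sorting acts linearly. Our results describe what its nonlinearity can achieve. Over $\mathcal G$, with normal errors, the best exponent is exactly $10/13$, strictly between $3/4$ and $4/5$. The gain over linear estimators is the factor $n^{-1/52}$, so the construction marks a limit of the method and is not a recommendation for moderate samples.

We do not know whether the logarithmic gap between Theorems 3.1 and 3.2 can be removed. The lower bounds also do not cover pilots tuned with the responses, for example by cross-validation, since those pilots are not linear.

## APPENDIX A

### A.1 Assumptions

**Assumption 1.** The pairs $(\boldsymbol X_i,T_i)$ are i.i.d. The density of $T$ on $[0,1]$ lies between two positive constants, $E\|\boldsymbol X\|^4<\infty$, and $\Sigma=E\,\mathrm{cov}(\boldsymbol X\mid T)$ is positive definite.

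**Assumption 2.** The errors are i.i.d. and independent of the design, with mean zero, variance $\sigma^2>0$ and finite fourth moment.

**Assumption 3.** The errors are normal.

### A.2 Proof of Theorem 3.1

Fix $g\in\mathcal G$, and let $d_g(y)$ be the distance from $y$ to $[g(0),g(1)]$. Norms of differences of distribution functions are taken over $\mathbb R$.

**Lemma 3.** *For $q\ge1$ and measurable $f$,*

$$\|F_f-F_g\|_q^q\le a^{1-q}\|f^\uparrow-g\|_q^q, \tag{6}$$

$$\|f^\uparrow-g\|_2^2\le b\|F_f-F_g\|_2^2+\|d_g\circ f\|_2^2. \tag{7}$$

*Proof.* Let $\Omega$ be the set of $(t,y)$ with $y$ between $g(t)$ and $f^\uparrow(t)$. Up to a null set, it is also the set with $t$ between $F_g(y)$ and $F_f(y)$. Hence

$$\|f^\uparrow-g\|_q^q=q\iint_\Omega|y-g(t)|^{q-1},\qquad \|F_f-F_g\|_q^q=q\iint_\Omega|t-F_g(y)|^{q-1}.$$

Both claims follow from

$$a|t-F_g(y)|\le|y-g(t)|\le b|t-F_g(y)|+d_g(y)$$

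and $2\iint_\Omega d_g(y)=\|d_g\circ f^\uparrow\|_2^2=\|d_g\circ f\|_2^2$. □

For a function $V$ on $[0,1]$, put $\mathcal LV(y)=V(t)/g'(t)$ if $y=g(t)$, and $\mathcal LV=0$ outside the range of $g$. The first bound below is a quantitative form of the linearization used in [4, 6].

**Lemma 4.** *If $V$ is Lipschitz and $S$ is integrable, then*

$$\|F_{g+V}-F_g+\mathcal LV\|_2^2\le C\big(\|V\|_4^2\|V'\|_4^2+\|V\|_\infty^3\big), \tag{8}$$

$$\|F_{g+V+S}-F_{g+V}\|_2^2\le C\big(\|S\|_1^{3/2}+\|S\|_1\|V\|_\infty\big). \tag{9}$$

*Proof.* Put $\delta=2\|V\|_\infty/a$, so that $|F_{g+V}-F_g|\le\delta/2$. The remainder $\mathsf r=F_{g+V}-F_g+\mathcal LV$ is bounded by $\delta$ and vanishes where $d_g>\|V\|_\infty$. Points outside $g([\delta,1-\delta])$ therefore contribute at most $C\delta^3$ to (8).

Now let $y=g(t)$ with $t\in[\delta,1-\delta]$, and set

$$V^\#(t)=\sup_{u\ne t}\frac{|V(u)-V(t)|}{|u-t|},\qquad \mathsf o(t)=\int_{t-\delta}^{t+\delta}|g''|.$$

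The Hardy–Littlewood maximal inequality gives $\|V^\#\|_4\le C\|V'\|_4$. Also $\int\mathsf o^2\le2\delta L^2$.

By (6) and Lemma 1, $\|\mathsf r\|_4\le C\|V\|_4$. Where $V^\#(t)>a/2$ we have $|\mathsf r(y)|\le(2/a)V^\#(t)|\mathsf r(y)|$. By Cauchy–Schwarz, these points contribute at most $C\|V\|_4^2\|V'\|_4^2$.

If $V^\#(t)\le a/2$, put $x=2|V(t)|/a\le\delta$. For $|u-t|>x$, the quantity $g(u)+V(u)-y$ has the sign of $u-t$. For $|u-t|\le x$, it differs from $g'(t)(u-t)+V(t)$ by at most $x\{V^\#(t)+\mathsf o(t)\}$. This affine function has slope at least $a$ and vanishes at $t-V(t)/g'(t)\in[t-x,t+x]$. Hence

$$|\mathsf r(y)|\le C|V(t)|\{V^\#(t)+\mathsf o(t)\}.$$

Squaring and integrating proves (8).

For (9), let $\Delta=F_{g+V+S}-F_{g+V}$. Fubini's theorem gives $\|\Delta\|_1\le\|S\|_1$. Since $F_{g+V+S}$ is nondecreasing and $F_g$ is $a^{-1}$-Lipschitz,

$$\Delta(y+x)\ge\Delta(y)-\delta-x/a\qquad(x>0).$$

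Integrating to the right of a positive value of $\Delta$, or to the left of a negative value, gives $\|\Delta\|_\infty\le\delta+(2\|\Delta\|_1/a)^{1/2}$. Now use $\|\Delta\|_2^2\le\|\Delta\|_1\|\Delta\|_\infty$. □

**The design event.** For a sufficiently large constant $C_0$, let $\mathcal E$ be the event on which:

- every dyadic subinterval of $[0,1]$ of length $\ell\ge n^{-1/3}$ contains between $n\ell/C_0$ and $C_0n\ell$ of the $T_i$;
- $\lambda_{\min}(\sum_k\Delta\boldsymbol X_k\Delta\boldsymbol X_k^T)\ge n/C_0$;
- $\sum_i\|\boldsymbol X_i\|^2\le C_0n$.

The first condition fails with exponentially small probability. Given the $T_i$, the $\Delta\boldsymbol X_k$ are independent, and the conditional mean of $\sum_k\Delta\boldsymbol X_k\Delta\boldsymbol X_k^T$ dominates the sum of $\mathrm{cov}(\boldsymbol X_i\mid T_i)$ over the paired observations. Chebyshev's inequality and Assumption 1 then give $P(\mathcal E^c)=O(n^{-1})$.

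The loss is bounded on $\mathcal E^c$, so we may condition on a design in $\mathcal E$. The squared differences of $g$ within pairs sum to at most $b^2$, and therefore $E\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|^2\le C/n$.

Let $h\ge4n^{-1/3}$. Each quarter of a cell contains of order $nh$ design points, so the weights of $\mathcal S_h$ are $O((nh)^{-1})$. They are supported within distance $2h$ and reproduce affine functions. Put $B_h=\mathcal S_h(g(T_i))_i-g$ and $N_h=\mathcal S_h(\epsilon_i)_i$. Subtracting a tangent line of $g$ gives

$$|B_h(t)|+h|B_h'(t)|\le Ch\int_{|u-t|\le2h}|g''(u)|\,du.$$

Together with the fourth moment bound for independent sums, this yields

$$\begin{gathered}\|B_h\|_\infty+\|B_h'\|_1\le Ch,\qquad\|B_h\|_1\le Ch^2,\\ EN_h(t)^4+h^4EN_h'(t)^4+hE\|N_h\|_\infty^4\le C(nh)^{-2},\\ \|\mathcal S_hz\|_2^2+h^2\|(\mathcal S_hz)'\|_2^2\le Cn^{-1}\textstyle\sum_iz_i^2 .\end{gathered} \tag{10}$$

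**The risk bound.** Write $B_j,N_j$ for $B_{h_j},N_{h_j}$, and put $\varrho=n^{-1/13}$. Then

$$h_j\asymp\varrho^32^{-j},\qquad\pi_j\asymp\varrho^28^j\ (j\ge1),\qquad2^J\asymp\varrho^{-1/3},\qquad\kappa\asymp\varrho^{1/2}.$$

Define $V_0=N_J$, $S_0=0$ and, for $j\ge1$,

$$V_j=N_J-\pi_j^{-1}\chi(N_j-N_{j-1}),\qquad S_j=-\pi_j^{-1}\chi(B_j-B_{j-1}).$$

Let $f$ be the concatenation of the functions $g+V_j+S_j$. The difference $\hat g-f$ comes from $B_J$ and from $\hat{\boldsymbol\beta}-\boldsymbol\beta$. By (10),

$$E\|\hat g-f\|_2^2\le C\Big\{h_J^3+n^{-1}\Big(1+\sum_{j\ge1}\pi_j^{-1}\Big)\Big\}\le C\varrho^{10}.$$

By Lemma 1, it suffices to bound the two terms in (7) for this $f$.

For $j\ge1$ we have $(h_j/h_J)^{3/2}\le C/\pi_j$, so (10) gives

$$\begin{gathered}(EV_j(t)^4)^{1/4}\le C\varrho^32^{-5j/2},\qquad(EV_j'(t)^4)^{1/4}\le C2^{-3j/2},\\ (E\|V_j\|_\infty^4)^{1/4}\le C\varrho^{9/4}2^{-9j/4},\qquad\|S_j\|_1\le C\varrho^42^{-5j},\qquad\|S_j\|_\infty\le C\varrho.\end{gathered}$$

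For $V_0$ the three moment bounds are $C\varrho^{29/6}$, $C\varrho^{3/2}$ and $C\varrho^4$.

Put $\mathsf r_j=F_{g+V_j+S_j}-F_g+\mathcal LV_j$. Lemma 4 gives $E\|\mathsf r_0\|_2^2\le C\varrho^{12}$ and, for $j\ge1$,

$$\begin{aligned}\pi_j^2E\|\mathsf r_j\|_2^2&\le C\varrho^42^{6j}\big(\varrho^62^{-8j}+\varrho^{27/4}2^{-27j/4}+\varrho^62^{-15j/2}+\varrho^{25/4}2^{-29j/4}\big)\\&\le C\varrho^{10}2^{-3j/4}.\end{aligned}$$

The linear terms telescope:

$$F_f-F_g=-\mathcal L\{\chi N_0+(1-\chi)N_J\}+\sum_{j=0}^J\pi_j\mathsf r_j .$$

The first term has expected squared norm at most $C(\varrho^{10}+\kappa\varrho^{29/3})\le C\varrho^{10}$. Minkowski's inequality now gives $E\|F_f-F_g\|_2^2\le C\varrho^{10}$.

Outside $[\kappa,1-\kappa]$ we have $d_g(g+V_j+S_j)\le|N_J|$. Inside, $g$ is at least $a\kappa$ from both ends of its range, while $\|S_j\|_\infty\le a\kappa/2$ for large $n$. There,

$$d_g(g+V_j+S_j)\le(|V_j|-a\kappa/2)_+\le2V_j^2/(a\kappa).$$

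Hence $E\|d_g\circ f\|_2^2\le C(\kappa\varrho^{29/3}+\varrho^{12}\kappa^{-2})\le C\varrho^{10}$. This proves the first assertion.

Finally, (10) gives $E\|f_j'\|_1^2\le C$ for every $j$. Each jump between consecutive pieces of $\hat g$ has size at most $\|f_0'\|_1$. So the total variation of $\hat g$ satisfies $E\,\mathrm{TV}(\hat g)^2\le CJ^2$. By (4) and Lemma 1,

$$\|\hat g_I-\hat g^\uparrow\|_2\le h_d+N^{-1/2}\,\mathrm{TV}(\hat g),$$

and the second assertion follows. □

### A.3 Proof of Theorem 3.2

An accurate estimator must nearly ignore small bumps and yet follow larger ones (Lemma 5). A sorted linear estimator can do both only if enough pilot values amplify the bumps strongly (Lemma 6). Such values scatter under bumps of either sign, and this distorts the sorted curve (Lemma 7).

**Setup.** After rescaling $Y$, assume $a<1<b$, and take $\boldsymbol\beta=0$. Let $h=1/m$, where $m\le n^{1/2}$ is an integer. Fix a nonzero $\psi\in C_c^\infty(0,1)$ with $|\psi|\le1$, and define

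$$\psi_j(t)=\psi(t/h-j),\qquad g_\theta(t)=t+\sum_{j=0}^{m-1}\theta_j\psi_j(t).$$

Choose a real Schwartz function $\Psi$ whose Fourier transform is supported in $\{1\le|\xi|\le2\}$ and for which $\int\Psi'\psi=1$. This is possible because the Fourier transform of $\psi$ is analytic and nonzero. Put $\Psi_j(y)=h\Psi(y/h-j)$.

Call $\theta$ *admissible* if $\|\theta\|_1\le c_0h$. Here $c_0\in(0,1]$ is so small that $g_\theta\in\mathcal G$ for admissible $\theta$, and

$$\int\Psi'(u+x\psi(u))\psi(u)\,du\ge\tfrac12\qquad(|x|\le c_0). \tag{11}$$

For a suitable $C_1$, with probability tending to one each cell $[jh,(j+1)h)$ contains at most $C_1nh$ design points. We condition throughout on a design event of probability at least $1/4$ on which this holds. Put $R=4\mathcal R_n(\hat g^\uparrow)$, which we may assume finite. By (6), for admissible $\theta$,

$$E_\theta\|\hat g^\uparrow-g_\theta\|_2^2\le R,\qquad E_\theta\|F_{\hat g}-F_{g_\theta}\|_2^2\le R/a. \tag{12}$$

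Let $U$ be uniform on $[0,1]$ and independent of the data. Under $g_\theta$, the value $\hat g(U)$ has the law of

$$H_\theta=M+\alpha^T\theta+\tau Z,$$

where

$$M=w_0(U)+\sum_iw_i(U)T_i,\qquad\alpha_j=\sum_iw_i(U)\psi_j(T_i),\qquad\tau^2=\sigma^2\sum_iw_i(U)^2 .$$

The sums run over $1\le i\le n$, and $Z$ is standard normal and independent of $(M,\alpha,\tau)$. By (12), $H_\theta$ is square integrable for admissible $\theta$, and hence so is $\alpha$. Cauchy–Schwarz within each cell gives

$$\|\alpha\|_2\le\tau/s,\qquad s^2=\frac{\sigma^2}{C_1nh}. \tag{13}$$

Let $\omega=\omega_0*\omega_0$, where $\omega_0$ is an even $C^\infty$ density supported in $[-1/2,1/2]$. The characteristic function $\phi$ of $\omega$ is an even Schwartz function with

$$0\le\phi\le1,\qquad c\min(1,x^2)\le1-\phi(x)\le x^2/2 .$$

Since $\omega'^2\le2\|\omega''\|_\infty\,\omega$, the score $\eta=-\omega'/\omega$ has mean zero and finite variance under $\omega$. Variables denoted by $\zeta$ are independent with density $\omega$, and $e_j$ is the $j$th unit vector.

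**Lemma 5.** *Let $p\ge1$ be an integer and $0<v\le c_0h/p$. Let $j_1,\dots,j_p$ be independent and uniform on $\{0,\dots,m-1\}$, and put $\theta'=v\sum_{l=2}^p\zeta_le_{j_l}$. Then*

$$\mathcal D:=\sum_jE\big[\alpha_j\{\Psi_j'(H_{\theta'}+v\zeta_1\alpha_j)-\Psi_j'(H_{\theta'})\}\big]\ge\frac12-C\sqrt R\,\Big(\frac1s+\frac1{v\sqrt{ph}}\Big).$$

*Proof.* Define

$$\hat A_j=\int_0^1\Psi_j(\hat g),\qquad A_j(\theta)=E_\theta\hat A_j=E\Psi_j(H_\theta),\qquad A_j^\circ(\theta)=\int_0^1\Psi_j(g_\theta).$$

Then $\hat A_j-A_j^\circ(\theta)=-\int\Psi_j'(F_{\hat g}-F_{g_\theta})$. Since $\|\Psi_j'\|_1\le Ch$ and $\sum_j|\Psi_j'|\le C$, Cauchy–Schwarz and (12) give

$$\sum_jE_\theta\{\hat A_j-A_j^\circ(\theta)\}^2\le ChR \tag{14}$$

for admissible $\theta$. The Fisher information for $\theta_j$ is at most $s^{-2}$. The Cramér–Rao inequality and (14) therefore give

$$\sum_j|\partial_jA_j(\theta)|\le C\sqrt R/s. \tag{15}$$

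Now let $\theta=\theta'+v\zeta_1e_{j_1}$, which is admissible. We integrate by parts in $\zeta_1$, as in the van Trees inequality [9], and use exchangeability:

$$E\,\partial_{j_1}(A_{j_1}-A_{j_1}^\circ)(\theta)=\frac1{pv}E\sum_{l=1}^p\eta(\zeta_l)(A_{j_l}-A_{j_l}^\circ)(\theta).$$

Because $E\|\sum_l\eta(\zeta_l)e_{j_l}\|_2^2\le Cp$, (14) bounds the absolute value of this expression by $C\sqrt{hR/p}\,/v$. By (11), $\partial_jA_j^\circ(\theta)\ge h/2$. Multiplying by $m$ gives

$$\sum_jE\,\partial_jA_j(\theta'+v\zeta_1e_j)\ge\frac12-\frac{C\sqrt R}{v\sqrt{ph}} .$$

Combine this with (15) at $\theta'$, and note that $\partial_jA_j(\theta)=E[\alpha_j\Psi_j'(H_\theta)]$. □

For the rest of this subsection take $h=Q^{-3}$, where $Q=2^I$ is the smallest power of two for which $s\ge4Q^{-5}$. Then $Q\asymp n^{1/13}$. With $\tilde\tau=\tau/h$, (13) gives

$$\|\alpha\|_2\le Q^2\tilde\tau/4. \tag{16}$$

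For $G\in\mathcal A=\{Q,2Q,4Q,\dots,Q^2\}$, define

$$\Pi(G)=\sum_jE\bigg[\frac{\min(1,\alpha_j^2/G^2)\,e^{-\tilde\tau^2/8}}{(1+|M/h-j|)^2}\bigg].$$

This measures the share of pilot values that amplify a nearby bump by a factor of about $G$ or more.

**Lemma 6.** *We have $\frac12\le CQ^5\sqrt R+C\sum_{G\in\mathcal A}G\,\Pi(G)$.*

*Proof.* Lemma 5 with $p=Q$ and $v=c_0h/Q$ gives $\mathcal D\ge\frac12-CQ^5\sqrt R$.

Write $\Psi'(x)=\int e^{\mathrm i\xi x}\Xi(\xi)\,d\xi$, where $\Xi$ is smooth and supported in $\{1\le|\xi|\le2\}$. Given $(M,\alpha,\tau)$, the expression in braces in $\mathcal D$ has mean

$$\int e^{\mathrm i\xi(M/h-j)}\,\Xi(\xi)\,e^{-\xi^2\tilde\tau^2/2}\,\Gamma(\xi)\,\{\phi(c_0\xi\alpha_j/Q)-1\}\,d\xi. \tag{17}$$

Here $\Gamma$ is the conditional characteristic function of $\alpha^T\theta'/h$. This variable has conditional second moment at most $Q^{-4}\|\alpha\|_2^2\le\tilde\tau^2$. Hence $|\Gamma'|\le\tilde\tau$ and $|\Gamma''|\le\tilde\tau^2$.

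On the support of $\Xi$, the last factor in (17) and its first two derivatives are bounded by $C\min(1,\alpha_j^2/Q^2)$. Estimating (17) directly, and again after two integrations by parts, bounds it in absolute value by

$$C\min(1,\alpha_j^2/Q^2)\,e^{-\tilde\tau^2/4}\,(1+|M/h-j|)^{-2}.$$

By (16), $|\alpha_j|\le(1+\tilde\tau)\min(|\alpha_j|,Q^2)$. Moreover,

$$\min(|x|,Q^2)\min(1,x^2/Q^2)\le2\sum_{G\in\mathcal A}G\min(1,x^2/G^2)\qquad(x\in\mathbb R).$$

Thus $\mathcal D\le C\sum_{G\in\mathcal A}G\,\Pi(G)$. □

**Lemma 7.** *For every $G\in\mathcal A$, we have $\Pi(G)\le C\Upsilon$, where $\Upsilon=(Q^5\sqrt R+Q^{-1})/G$.*

*Proof.* Put $p_0=Q^2/G$ and $k_0=G/Q$. Obtain $(p_{i+1},k_{i+1})$ from $(p_i,k_i)$ by halving $p_i$ if $p_i>1$, and halving $k_i$ otherwise. Then $p_ik_i=2^{-i}Q$ and $p_I=k_I=1$. Set

$$r=c_0k_0h/2,\qquad\lambda_i=2^{-i}/r .$$

Let $\mathcal P_i$ be the partition of $\{0,\dots,m-1\}$ into consecutive blocks of size $k_i$, and write $\operatorname{av}_B$ for the average over $B\in\mathcal P_i$. For $B\in\mathcal P_i$, let $z_B$ be $h$ times the first index of the block of $\mathcal P_0$ containing $B$. Define

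$$q_B(x)=1-\prod_{j\in B}\phi(x\alpha_j),\qquad\gamma_i(x)=1-\tfrac12\operatorname{av}_Bq_B(x),\qquad W_{i,B}=\gamma_i^{\,p_i-1}q_B,$$

and the nonnegative measures

$$\rho_{i,B}(dy)=2G\int_{1/(2G)}^{1/G}E\big[W_{i,B}(x)\,1\{H_0\in dy\}\big]\,dx .$$

Define $W_{i,B}^\circ$ and $\rho_{i,B}^\circ$ in the same way, with $(H_0,\alpha_j)$ replaced by $(U,\psi_j(U))$. We write $\mathcal F\mu(\xi)=\int e^{\mathrm i\xi y}\mu(dy)$, and likewise for functions.

*Step 1: a bound at high frequencies.* We claim that, for $\lambda\ge\lambda_{i+1}$,

$$\operatorname{av}_B\int_{\lambda\le|\xi|\le2\lambda}|\mathcal F(\rho_{i,B}-\rho_{i,B}^\circ)(\xi)|^2\,d\xi\le C\lambda^2R/p_i. \tag{18}$$

Put $\Phi_\theta(\xi)=Ee^{\mathrm i\xi H_\theta}-Ee^{\mathrm i\xi g_\theta(U)}$. The distribution function of $H_\theta$ is $E_\theta F_{\hat g}$. So (12), Jensen's inequality and Plancherel's identity give

$$\int|\Phi_\theta(\xi)|^2\xi^{-2}d\xi\le CR$$

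for admissible $\theta$.

Draw sets $B_1,\dots,B_{p_i}$ independently. Each is empty with probability $1/2$, and otherwise uniform on $\mathcal P_i$. Let

$$\theta=v\sum_{l=1}^{p_i}\sum_{j\in B_l}\zeta_{lj}e_j,\qquad0<v\le\frac1{G\lambda}.$$

This vector is admissible, because $1/(G\lambda_{i+1})=c_0h/(p_ik_i)$. By independence,

$$E[\Phi_\theta(\xi)\mid B_1=\emptyset]-E[\Phi_\theta(\xi)\mid B_1=B]=\Delta_B(v|\xi|,\xi),$$

where

$$\Delta_B(x,\xi)=E[e^{\mathrm i\xi H_0}W_{i,B}(x)]-E[e^{\mathrm i\xi U}W_{i,B}^\circ(x)].$$

The variables $E[\Phi_\theta\mid B_l]-E\Phi_\theta$ are the projections of $\Phi_\theta$ onto $p_i$ orthogonal subspaces, and they have equal variances. Therefore

$$\tfrac14\operatorname{av}_B|\Delta_B(v|\xi|,\xi)|^2\le\operatorname{var}E[\Phi_\theta(\xi)\mid B_1]\le E|\Phi_\theta(\xi)|^2/p_i .$$

It follows that

$$\operatorname{av}_B\int_{\lambda\le|\xi|\le2\lambda}|\Delta_B(v|\xi|,\xi)|^2d\xi\le C\lambda^2R/p_i.$$

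For $\lambda\le|\xi|\le2\lambda$, Jensen's inequality and the substitution $x=v|\xi|$ give

$$|\mathcal F(\rho_{i,B}-\rho_{i,B}^\circ)(\xi)|^2\le4G\lambda\int_0^{1/(G\lambda)}|\Delta_B(v|\xi|,\xi)|^2dv .$$

Integrating over $\xi$ and averaging over $B$ proves (18).

*Step 2: nonnegative kernels with equal low frequencies.* We use the classical construction of characteristic functions that agree near the origin [8, Chapter XV]. It rests on Pólya's criterion: an even continuous function that equals one at zero, is convex on $[0,\infty)$ and tends to zero is a characteristic function.

Let $K_0$ be the stable density with $\mathcal FK_0(\xi)=\exp(-|r\xi|^{1/4})$. The standard symmetric stable density of index $1/4$ is continuous and positive, with tails of order $|y|^{-5/4}$ [8, Chapter XVII]. Hence

$$rK_0(y)\ge c(1+|y|/r)^{-2}. \tag{19}$$

For $i\ge1$, let $\mathcal FK_i$ be the even function that agrees with $\mathcal FK_0$ on $[0,\lambda_i]$, then follows the tangent at $\lambda_i$ down to zero, and vanishes afterwards. By Pólya's criterion and Fourier inversion, $K_i$ is a continuous probability density. By convexity, $0\le\mathcal FK_{i+1}\le\mathcal FK_i$. For $i\ge1$, $\mathcal FK_i$ vanishes beyond $\lambda_i(1+4\cdot2^{i/4})\le5\cdot2^{-3i/4}/r$.

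Let $D$ be continuous and integrable, with $|\mathcal FD|\le\mathcal FK_i$ and $\mathcal FD=0$ on $[-\lambda_{i+1},\lambda_{i+1}]$. We claim that

$$r\sum_{B\in\mathcal P_i}\Big|\int D(y-z_B)\,\rho_{i,B}(dy)\Big|\le C2^{-i/8}\Upsilon. \tag{20}$$

The measures $\rho_{i,B}^\circ$, $B\in\mathcal P_i$, have combined mass at most $G^{-2}$, and $r\|D\|_\infty\le C2^{-3i/4}$. Since $G^{-2}\le\Upsilon$, they satisfy (20).

For the differences $\rho_{i,B}-\rho_{i,B}^\circ$, use Fourier inversion, and then Cauchy–Schwarz and (18) on each dyadic band. There are $1/(k_ih)$ blocks, so the contribution is at most

$$C\frac{k_0}{k_i}\sqrt{\frac R{p_i}}\sum_{\lambda=2^l\lambda_{i+1},\,l\ge0}\mathcal FK_i(\lambda)\,\lambda^{3/2}\le C\frac{k_0}{k_i}\sqrt{\frac R{p_i}}\;2^{-9i/8}r^{-3/2}.$$

Now $(k_0/k_i)(p_0/p_i)^{1/2}\le2^i$ and $p_0^{-1/2}r^{-3/2}\le CQ^5/G$. This proves (20).

*Step 3: passing from blocks to single bumps.* Put

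$$\Theta_i=r\sum_{B\in\mathcal P_i}\int K_i(y-z_B)\,\rho_{i,B}(dy).$$

We first show that $\Pi(G)\le C\Theta_0$. Let $1/(2G)\le x\le1/G$ and $j\in B\in\mathcal P_0$. Then $q_B(x)\ge c\min(1,\alpha_j^2/G^2)$. By (16) and $G\ge Q$,

$$\gamma_0(x)^{p_0-1}\ge\exp\{-p_0\operatorname{av}_Bq_B(x)\}\ge\exp\Big(-\frac{p_0k_0h\|\alpha\|_2^2}{2G^2}\Big)\ge e^{-\tilde\tau^2/32}.$$

On $\{|Z|\le1\}$, (19) gives

$$rK_0(H_0-z_B)\ge c(1+\tilde\tau)^{-2}(1+|M-z_B|/r)^{-2}.$$

Finally, since $r\asymp k_0h$,

$$\sum_{j\in B}(1+|M/h-j|)^{-2}\le C(1+|M-z_B|/r)^{-2}.$$

These bounds give $\Pi(G)\le C\Theta_0$.

Next, for $i<I$ and $B\in\mathcal P_i$,

$$\rho_{i,B}\le\sum_{B'\in\mathcal P_{i+1},\,B'\subseteq B}\rho_{i+1,B'}.$$

When $p_i$ is halved, this holds because $0\le\gamma_i\le1$. When $k_i$ is halved, $p_i=1$, and it holds because $q_{B'\cup B''}\le q_{B'}+q_{B''}$.

Since $K_{i+1}\ge0$ and $z_{B'}=z_B$, (20) with $D=K_i-K_{i+1}$ gives $\Theta_i\le\Theta_{i+1}+C2^{-i/8}\Upsilon$. Summing over $i$,

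$$\Pi(G)\le C(\Theta_I+\Upsilon). \tag{21}$$

*Step 4: single bumps.* Put $d=Gh$, fix $z\in\mathbb R$, and let $\varphi(y)=\{d^2+(y-z)^2\}^{1/2}$. This function is convex and 1-Lipschitz, with $\varphi''\ge c/d$ on $[z-2d,z+2d]$. Its second differences are nondecreasing in the step size, so

$$\varphi(y+x)+\varphi(y-x)-2\varphi(y)\ge c\,d\min(1,x^2/d^2)\,1\{|y-z|\le d\}.$$

Take $y=H_0$ and $x=c_0h\alpha_j$, and take expectations. For $\theta\in\{0,\pm c_0he_j\}$, (12) gives $|E\varphi(H_\theta)-\int\varphi(g_\theta)|\le\sqrt R$. Also $|\int\varphi(g_\theta)-\int\varphi(g_0)|\le h^2$. The left side therefore has mean at most $4\sqrt R+2h^2$, and

$$\sup_z\rho_{I,\{j\}}([z-d,z+d])\le C(\sqrt R+h^2)/d. \tag{22}$$

Let $P$ be a real Schwartz function with $0\le\mathcal FP\le1$ and $\mathcal FP=1$ on $[-1/c_0,1/c_0]$. Put $P_d(y)=P(y/d)/d$. Since $\lambda_{I+1}=1/(c_0d)$, (20) applies to $D=K_I-K_I*P_d$. Since $K_I$ is a probability density, (22) gives

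$$\Big|\int(K_I*P_d)(y-z)\,\rho_{I,\{j\}}(dy)\Big|\le C(\sqrt R+h^2)/d^2$$

for all $z$ and $j$. Consequently,

$$\Theta_I\le C\Upsilon+Ck_0\frac{\sqrt R+h^2}{(Gh)^2}\le C\Upsilon,$$

because $k_0(\sqrt R+h^2)/(Gh)^2=\Upsilon$. With (21), this proves the lemma. □

The set $\mathcal A$ has $I+1$ elements, so Lemmas 6 and 7 give

$$\tfrac12\le C(I+1)(Q^5\sqrt R+Q^{-1}).$$

Since $(I+1)/Q\to0$, we obtain $R\ge cQ^{-10}(I+1)^{-2}$. As $Q\asymp n^{1/13}$ and $I\asymp\log n$, Theorem 3.2 follows. □

### A.4 Proof of Theorem 3.3

Use the setup of A.3 with $m=\lceil n^{1/4}\rceil$, and include the bound on the weights in the conditioning event. Then $|\alpha_j|\le\Lambda$. Apply Lemma 5 with $p=1$ and $v=c_2h/\Lambda^2$, where $c_2\le c_0$.

Uniformly in $y$, we have $\sum_j\sup_{|x|\le h}|\Psi_j''(y+x)|\le C/h$. Since $v\Lambda\le h$, the mean value theorem gives $\mathcal D\le C\Lambda^2v/h\le1/4$ for small $c_2$. Hence

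$$R\ge c\min(s^2,hv^2)\ge c_\Lambda n^{-3/4}.\qquad\square$$

### A.5 Proof of Lemma 2

*Linear estimators.* By (10), applying $\mathcal S_h$ to the residuals gives risk $O(h^3+(nh)^{-1})$. This is $O(n^{-3/4})$ for $h\asymp n^{-1/4}$.

For the converse, use the notation of A.3 with $m=\lceil n^{1/4}\rceil$ and $R=4\mathcal R_n(\hat g)$. Now $E\{H_\theta-g_\theta(U)\}^2\le R$ for admissible $\theta$. Thus $E\tau^2\le R$, and by (13) some $j$ has $E\alpha_j^2\le hR/s^2$. Comparing $\theta=0$ with $\theta=c_0he_j$ gives $E\{\alpha_j-\psi_j(U)\}^2\le CR/h^2$. Since $E\psi_j(U)^2\asymp h$, we get $R\ge c\min(s^2,h^3)\ge cn^{-3/4}$.

*All estimators.* Assouad's lemma [14, Chapter 2], applied to $\theta_j=\pm c_0h^2$ with $h\asymp n^{-1/5}$, gives the lower bound $cn^{-4/5}$.

For the upper bound, take dyadic bandwidths from $h_0\asymp n^{-1/5}$ down to $h_J\asymp n^{-4/15}$. On $\mathcal E$, use

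$$\hat g_0+\sum_{j=1}^J\mathrm{soft}_{t_j}(\hat g_j-\hat g_{j-1}),\qquad t_j=n^{-2/3}h_j^{-4/3},$$

where $\mathrm{soft}_t(x)=\mathrm{sign}(x)(|x|-t)_+$. Use zero on $\mathcal E^c$. Replacing $\hat{\boldsymbol\beta}$ by $\boldsymbol\beta$ changes this estimator by $O(J^2/n)$ in expected squared norm. We have

$$\{\mathrm{soft}_t(x+e)-x\}^2\le4t|x|+2e^4/t^2.$$

By (10), level $j$ therefore has mean squared error at most

$$C\{t_jh_j^2+(nh_jt_j)^{-2}\}\le C(h_j/n)^{2/3}.$$

These terms decrease geometrically from order $n^{-4/5}$, and $\|B_J\|_2^2+E\|N_0\|_2^2\le Cn^{-4/5}$. Minkowski's inequality gives risk $O(n^{-4/5})$. By Lemma 1, sorting makes the estimator nondecreasing without increasing its risk. □
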